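# Learning from time-dependent streaming data with few large batches

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a data stream is dependent, the mean gradient of a batch of $n$ samples has an error of order $n^{-\nu}$, and the errors of successive batches need not cancel. The usual remedy is to let the batches grow. We determine what this costs and how to do better. Let $\kappa$ be the condition number, and let $M$ be the batch size that measures one gradient as accurately as the target requires. Every algorithm with non-decreasing batches needs order $\sqrt\kappa M$ samples. Under long-range dependence ($\nu<1/2$), we construct a deterministic algorithm with nested batch sizes that needs only $\sqrt\kappa+M$, up to logarithmic factors, even if the errors are adversarial. For every $\nu>0$, we also find the optimal coefficient of $M$ over all algorithms. Random batch sizes attain it, and under long-range dependence no deterministic algorithm does.

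*Keywords:* stochastic optimization, streaming, long-range dependence, inexact gradients, batch sizes, oracle complexity

## 1. Introduction

Many learning systems receive their data as a stream and update a model as the samples arrive. Stochastic Gradient (SG) methods (Robbins and Monro, 1951) suit this task, and their behavior for independent samples is well understood (Bottou et al., 2018). That theory relies on the gradient errors being centered given the past, so that they average out along the iterations.

Time series do not have this property. SG methods have been analyzed for mixing and Markovian data (Duchi et al., 2012; Dorfman and Levy, 2022; Beznosikov et al., 2023; Fort et al., 2026), and for additive long-memory noise (Chandak et al., 2026). Godichon-Baggioni et al. (2022) proposed a more flexible description, in which a batch of $n$ samples has a bias of order $n^{-\nu}$. They showed that growing batches give convergence even under long-range dependence. Analyses of inexact gradient methods lead to the same advice: keep the precision fixed or increase it (d'Aspremont, 2008; Schmidt et al., 2011; Friedlander and Schmidt, 2012; Devolder et al., 2014).

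This advice multiplies two costs. Locating the minimizer within $\varepsilon$ takes a gradient with error of order $\mu\varepsilon$, where $\mu$ is the convexity constant, and hence a batch of some size $M$. A problem with condition number $\kappa$ takes order $\sqrt\kappa$ gradients. Since biases do not average out, it seems that all these gradients must be accurate. We show that almost none of them need to be.

**Contributions.** Our main result is a deterministic algorithm, with batch sizes fixed in advance, for which the two costs add under long-range dependence. Only a polylogarithmic number of its batches have the full size. We complement it with lower bounds for three classes of algorithms. In the table, $S$ is the cost with exact gradients, which is $\sqrt\kappa$ times a logarithm, and

$$
\Phi_\nu(\kappa)=\begin{cases}1&\text{if }\nu<1/2,\\ \log^2\kappa&\text{if }\nu=1/2,\\ \kappa^{1/2-1/(4\nu)}&\text{if }\nu>1/2.\end{cases}\tag{1}
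$$

| Algorithms | Sufficient number of samples | Necessary number of samples |
|---|---|---|
| Non-decreasing batches | $S+\sqrt\kappa M$ | $\sqrt\kappa+\sqrt\kappa M$ |
| Deterministic, $\nu<1/2$ | $(S+M)(\log\kappa)^{C_\nu}$ | $\sqrt\kappa+M(\log\kappa)^{2\nu/(1+2\nu)}$ |
| Deterministic, $\nu\ge1/2$ | $(S+M\Phi_\nu(\kappa))\,\kappa^{o(1)}$ | $\sqrt\kappa+M\Phi_\nu(\kappa)$ |
| Randomized | $S+M\Phi_\nu(\kappa)$ | $\sqrt\kappa+M\Phi_\nu(\kappa)$ |

We also treat objectives that are not strongly convex, a case left open by Godichon-Baggioni et al. (2022). There the schedule changes the exponent of the convergence rate.

**Organization.** Section 2 gives the framework. Section 3 states the results for non-decreasing, nested, and random batch sizes, each followed by a discussion. Section 4 contains examples and Section 5 concluding remarks. The proofs are in Section 6.

## 2. Problem Formulation

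We minimize an objective $L$ over a closed convex set $\Theta\subseteq\mathbb R^d$, with Euclidean projection $\mathcal P_\Theta$. At time $t$, the algorithm selects a point $\theta_{t-1}\in\Theta$ and a batch size $n_t\in\mathbb N$. It then reads the next $n_t$ losses and obtains

$$
g_t=\frac1{n_t}\sum_{i=1}^{n_t}\nabla l_{t,i}(\theta_{t-1})=\nabla L(\theta_{t-1})+e_t.
$$

The losses may be non-convex. The algorithm eventually returns $\hat\theta\in\Theta$, and its cost is the number of samples $N=\sum_tn_t$. A randomized algorithm may also toss coins, each independent of everything that precedes it.

### 2.1. Strongly Convex Objectives

We assume that $L$ is $\mu$-strongly convex with a $C_\nabla$-Lipschitz gradient, and that its minimizer satisfies $\|\theta_0-\theta^*\|\le R$. We write $\kappa=C_\nabla/\mu$ and suppose $\kappa\ge41$, which can be arranged by enlarging $C_\nabla$. Strong convexity is more than the quasi-strong convexity used by Godichon-Baggioni et al. (2022). Corollary 1 weakens it to convexity.

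An algorithm *reaches accuracy* $\varepsilon$ if, on every instance,

$$
\mathbb E[L(\hat\theta)-L(\theta^*)]\le\mu\varepsilon^2/2.\tag{2}
$$

This implies $\mathbb E\|\hat\theta-\theta^*\|^2\le\varepsilon^2$, and our lower bounds use only this consequence.

### 2.2. Gradient Assumption: Dependence and Bias

**Assumption 1.** *There exist $\nu>0$ and $B_\nu>0$ such that, for every $t$,*

$$
\mathbb E\big[n_t^{2\nu}\|e_t\|^2\,\big|\,\text{coins tossed before batch }t\big]\le B_\nu^2.
$$

For a deterministic schedule this reads $\mathbb E\|e_t\|^2\le B_\nu^2n_t^{-2\nu}$. It is the moment bound through which Godichon-Baggioni et al. (2022, Section 2.2) verify their dependence assumption. On a compact $\Theta$, their term proportional to $\|\theta-\theta^*\|$ can be absorbed into $B_\nu$. Long-range dependence corresponds to $\nu<1/2$.

Assumption 1 asks for no centering, mixing, or stationarity. It says nothing about cancellation between batches, and the errors may be chosen by an adversary who watches the algorithm.

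Our lower bounds describe what can be achieved from this assumption alone. They hold when $\Theta$ is the ball of radius $R\ge64\varepsilon$ around $\theta_0=0$ and $d$ is sufficiently large. The hard instances satisfy $\|e_t\|\le B_\nu n_t^{-\nu}$ surely.

## 3. Convergence Analysis

The bounds are expressed through

$$
M=\Big(\frac{B_\nu}{\mu\varepsilon}\Big)^{1/\nu},\qquad S=\sqrt\kappa\,\log\Big(2+\frac R\varepsilon\Big).
$$

Positive constants $c_\nu$ and $C_\nu$ depend only on $\nu$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. A *query at tolerance* $\tau$ is a batch of size $\lceil(B_\nu/\tau)^{1/\nu}\rceil$, so its error is at most $\tau$ in $L^2$. All our algorithms are assembled from the following parts.

**Subproblems.** A *subproblem of curvature* $\lambda\ge\mu$ is a function $f=L+q$, where $q$ is a quadratic known to the algorithm, with Hessian $(\lambda-\mu)I$. A query of $\nabla L$ gives $\nabla f$ with the same error. We denote the minimizer of $f$ on $\Theta$ by $x_f$ and put $\Lambda_f=2(C_\nabla+\lambda)$. A *pair* $(y,w)$ consists of $y\in\Theta$ and a vector $w$ in the normal cone of $\Theta$ at $y$. Without constraints, $w=0$.

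**Projected step.** For $x\in\mathbb R^d$, the routine $\mathrm{Step}(f,x,\tau)$ obtains an estimate $g$ of $\nabla f(\mathcal P_\Theta x)$ at tolerance $\tau$. It returns the pair

$$
y=\mathcal P_\Theta(x-g/\Lambda_f),\qquad w=\Lambda_f(x-y)-g.\tag{3}
$$

**Accelerated loop.** We use the accelerated hybrid proximal extragradient scheme of Monteiro and Svaiter (2013). Given $f$, a point $x$, and a parameter $\Lambda\ge\lambda$, put $y_0=z_0=x$ and $K=\lceil400\sqrt{\Lambda/\lambda}\rceil$. For $k=1,\dots,K$, compute

$$
\begin{aligned}
x_k&=\frac{(k-1)y_{k-1}+2z_{k-1}}{k+1},\\
(y_k,w_k)&=\text{a pair that approximately minimizes }f+\tfrac\Lambda2\|\cdot-x_k\|^2,\\
z_k&=z_{k-1}-\frac k{2\Lambda}(\hat g_k+w_k),
\end{aligned}\tag{4}
$$

where $\hat g_k$ estimates $\nabla f(y_k)$. The output is $y_K$. Our algorithms differ only in how they produce $(y_k,w_k)$ and $\hat g_k$ from a *base tolerance* $\delta$.

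**Rounds.** Let $I\ge0$ be the least integer with $R\le100^{I+1}\varepsilon$. For $i=I,\dots,0$, we run the loop on $f=L$ with $\delta=100^i\mu\varepsilon/4020$. The first round starts from $\theta_0$, and each later round starts from the previous output.

### 3.1. Non-decreasing Batch Sizes

The plain choice is $\Lambda=\Lambda_f$ and $(y_k,w_k)=\mathrm{Step}(f,x_k,\delta)$, with $\hat g_k$ queried at tolerance $\delta$. Its batch sizes are non-decreasing.

**Theorem 1.** *Under Assumption 1, the plain method reaches accuracy $\varepsilon$ with $N\le C_\nu(S+\sqrt\kappa M)$. Conversely, every algorithm that reaches accuracy $\varepsilon$ with non-decreasing batch sizes, even random and adaptive ones, has*

$$
\mathbb E[N]\ge c_\nu\sqrt\kappa\,(1+M)
$$

*on some instance.*

*Sketch of proof.* The hard objective has an initial gradient of order $\mu\varepsilon$, which the errors conceal until the batches have size of order $M$. Behind this gradient lies a chain of order $\sqrt\kappa$ directions that must be found one at a time. A non-decreasing schedule pays order $M$ for each of them.

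*Related work.* Godichon-Baggioni et al. (2022, Theorem 1) take $n_t\propto t^\rho$ with $\rho<1$. Their mean squared error bound contains the term $N^{-2\rho\nu/(1+\rho)}$, which decays more slowly than $N^{-\nu}$. Theorem 1 identifies $(B_\nu/\mu)^2(\sqrt\kappa/N)^{2\nu}$ as the best term available to any non-decreasing schedule, whatever learning rate, momentum, or averaging accompanies it. The upper bound is of a standard type (d'Aspremont, 2008; Schmidt et al., 2011).

### 3.2. Nested Batch Sizes

We now solve the proximal problems in (4) recursively, with smaller batches at deeper levels. Choose branching numbers $T_1,T_2,\ldots\ge2$, and define

$$
\Gamma=5000\lceil\log_2\kappa\rceil,\qquad\delta_1=\delta,\qquad\delta_{j+1}=\frac{\sqrt{T_j}}{\Gamma}\,\delta_j.\tag{5}
$$

Level $j$ has two routines. Both take a subproblem $f$ of curvature $\lambda$ and a point $x\in\mathbb R^d$.

**$\mathrm{Descend}_j(f,x)$** runs (4) with $\Lambda=\min\{T_j^2\lambda,\Lambda_f\}$, and queries each $\hat g_k$ at tolerance $\delta_j$.

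- If $\Lambda=\Lambda_f$, the call is *terminal*, and $(y_k,w_k)=\mathrm{Step}(f,x_k,\delta_j)$.
- Otherwise, $(y_k,w_k)=\mathrm{Certify}_{j+1}\big(f+\frac\Lambda2\|\cdot-x_k\|^2,\ x_k\big)$.

**$\mathrm{Certify}_j(f,x)$** puts $\lambda_i=2^i\lambda$ and lets $\ell\ge1$ be the least integer with $\lambda_\ell\ge C_\nabla$. Starting from $f_0=f$ and $s_0=x$, it computes

$$
s_{i+1}=\mathrm{Descend}_j(f_i,s_i),\qquad f_{i+1}=f_i+\frac{\lambda_i}2\|\cdot-s_{i+1}\|^2,\qquad0\le i<\ell.
$$

It returns $\mathrm{Step}(f_\ell,s_\ell,\delta_j)$.

The *nested method* uses $\mathrm{Descend}_1$ in every round. Its coefficients and batch sizes do not depend on the data.

**Theorem 2.** *Under Assumption 1, the nested method reaches accuracy $\varepsilon$ for any branching numbers. Moreover:*

*(i) If $\nu<1/2$, the branching numbers can be chosen so that*

$$
N\le(S+M)(\log\kappa)^{C_\nu}.
$$

*(ii) Let all $T_j$ equal $T=\exp(\sqrt{\log\kappa\,\log\log\kappa})=\kappa^{o(1)}$. For an absolute constant $C$, the method makes at most $T^CS$ queries, and their tolerances $\tau_t$ satisfy*

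$$
\sum_t\frac1{\tau_t^2}\le\frac{T^C}{(\mu\varepsilon)^2}.\tag{6}
$$

*For every $\nu>0$, it uses $N\le T^{C_\nu}\big(S+M\Phi_\nu(\kappa)\big)$ samples.*

*Sketch of proof.* The two gradient-dependent updates in (4) have different needs. The estimate $\hat g_k$ must have error $\delta$, but the proximal problem may be left with a gradient of size $\sqrt K\delta$. Hence order $T$ accurate queries reduce the problem to order $T$ subproblems, whose condition number is smaller by $T^2$ and whose tolerance is larger by $\sqrt T$.

To repeat this reduction, the inner solver must return a single point with a small gradient, which the outer level can then measure with one accurate query. A small objective gap is not enough. Certify converts the second guarantee into the first at a logarithmic cost.

*Related work.* Certify is the recursive regularization of Allen-Zhu (2018). The unequal needs of the two updates were exploited by Asi et al. (2021) and Carmon et al. (2022), through randomized bias reduction. The nested calls resemble recursive preconditioning for linear systems (Spielman and Teng, 2014). For linear systems it is also known that the precision of Krylov iterations can be relaxed (Simoncini and Szyld, 2003). Van Dessel and Glineur (2024) optimize precision schedules for given methods. To our knowledge, Theorem 2 is the first deterministic result in which the number of full-precision gradients is polylogarithmic in $\kappa$ for general smooth strongly convex objectives.

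*Comparison with independent errors.* Suppose the errors were independent Gaussians with variances $\tau_t^2$, and $L(\theta)=\mu(\theta-\theta^*)^2/2$. The Cramér–Rao bound would then require $\sum_t\tau_t^{-2}\ge(\mu\varepsilon)^{-2}$ of any unbiased estimate. By (6), adversarial errors require the same total precision up to a factor $\kappa^{o(1)}$.

*Shape of the schedule.* By (6), the $k$-th smallest tolerance is at least $T^{-C/2}\mu\varepsilon\sqrt k$. This square-root profile cannot be improved.

**Proposition 1.** *Suppose an algorithm reaches accuracy $\varepsilon$ in all dimensions with a fixed finite schedule $(n_t)$. Then, for every integer $1\le k\le\sqrt{\kappa/41}$, more than $k$ of its batches have size greater than $M(128\sqrt k)^{-1/\nu}$.*

The $k$-th largest batch must therefore have size at least of order $Mk^{-1/(2\nu)}$. These sizes are summable exactly when the dependence is long-range.

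### 3.3. Random Batch Sizes

With coins, the remaining factors can be removed. Take $\Lambda=\Lambda_f$ in (4), and let $J$ satisfy $4^J\le K<4^{J+1}$. Put $\tau_j=2^{J-j}\delta$ for $0\le j\le J$. Put $q_0=1$ and, for $1\le j\le J$,

$$
q_j=\min\Big\{1,\frac{4^{-j}}{\pi_j}\Big\},\qquad\pi_j=\frac15\Big(\frac1{j^2}+\frac1{(J+1-j)^2}+\frac1J\Big).
$$

Since $\pi_j\le4\pi_{j+1}$, the sequence $(q_j)$ is non-increasing.

The *random method* takes $(y_k,w_k)=\mathrm{Step}(f,x_k,\tau_0)$. It then queries $y_k$ at tolerances $\tau_0,\tau_1,\dots$. After the answer $g^{(j)}$ with $j<J$, it continues with probability $q_{j+1}/q_j$. If $I_j$ indicates that level $j$ was reached, it sets

$$
\hat g_k=g^{(0)}+\sum_{j=1}^J\frac{I_j}{q_j}\big(g^{(j)}-g^{(j-1)}\big).\tag{7}
$$

**Theorem 3.** *Under Assumption 1, the following hold for every $\nu>0$.*

*(i) The random method reaches accuracy $\varepsilon$ with $\mathbb E[N]\le C_\nu(S+M\Phi_\nu(\kappa))$.*

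*(ii) Every algorithm that reaches accuracy $\varepsilon$ has $\mathbb E[N]\ge c_\nu(\sqrt\kappa+M\Phi_\nu(\kappa))$ on some instance.*

*(iii) Every deterministic algorithm that reaches accuracy $\varepsilon$ has $N\ge c_\nu M(\log\kappa)^{2\nu/(1+2\nu)}$ on some instance.*

*Sketch of proof.* The estimate (7) has bias at most $\delta$ and variance of order $K\delta^2$, which the loop tolerates. For (ii), we build a chain in which a batch uncovers a number of directions at most proportional to its size, so that no schedule gains an advantage. For (iii), the objective is a smoothed maximum of affine pieces. A deterministic algorithm must either measure many pieces accurately or spend order $\log\kappa$ queries finding where they meet.

*Related work.* Formula (7) is a randomized multilevel estimator (Giles, 2008; Rhee and Glynn, 2015). Such estimators were used for biased gradients by Hu et al. (2021), and for Markovian data by Dorfman and Levy (2022) and Beznosikov et al. (2023). Part (i) adapts their idea to Assumption 1.

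Part (ii) shows that the three regimes familiar from multilevel Monte Carlo, including the squared logarithm, are unavoidable here. Its construction starts from the chain of Nemirovski and Yudin (1983), with smoothing (Guzmán and Nemirovski, 2015) and a random rotation (Woodworth and Srebro, 2016). The logarithm in $S$, absent from our lower bounds, is the classical one for exact gradients (Nesterov, 2018).

*Non-strongly convex objectives.* Regularization transfers the results to $\mu=0$.

**Corollary 1.** *Let $L$ be convex with a $C_\nabla$-Lipschitz gradient and a minimizer within distance $R$ of $\theta_0$. Replace (2) by $\mathbb E[L(\hat\theta)-L(\theta^*)]\le\eta$, and put*

$$
\kappa=C_\nabla R^2/\eta,\qquad M=(B_\nu R/\eta)^{1/\nu},\qquad S=\sqrt\kappa.
$$

*If $\kappa$ exceeds an absolute constant, the sample bounds of Theorems 1 to 3 remain valid.*

For fixed $C_\nabla$, $B_\nu$, and $R$, the best excess risk with non-decreasing batches is thus of order $N^{-2\nu/(2+\nu)}$. Over all algorithms, it is of order $N^{-\nu}$ for $\nu<1/2$, $N^{-1/2}\log N$ for $\nu=1/2$, and $N^{-4\nu/(3+2\nu)}$ for $\nu>1/2$. The nested method attains these exponents.

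## 4. Examples

In the first two examples, the stream is independent of the algorithm's coins.

### 4.1. AR model

Let $(X_i)$ be a non-degenerate centered stationary Gaussian process with autocovariances $O(h^{2H-2})$, where $H\in(3/4,1)$. We fit a possibly misspecified AR($d$) model on a compact $\Theta$, using

$$
l_i(\theta)=\tfrac12(X_i-\theta_1X_{i-1}-\dots-\theta_dX_{i-d})^2.
$$

Uniformly in $\theta$, the batch error is bounded by a constant times the largest centered batch mean of the products $X_{i-a}X_{i-b}$, $0\le a,b\le d$. By Isserlis' formula these products have autocovariances $O(h^{4H-4})$. Assumption 1 therefore holds with $\nu=2-2H<1/2$.

### 4.2. Non-convex losses

Let $(l_i)$ be stationary and smooth on a ball containing $\Theta$. Suppose each partial derivative of order at most $d/2+2$ is unbiased for the corresponding derivative of $L$. Suppose also that its autocovariances are $O((1+h)^{-2\nu})$ uniformly on the ball, with $\nu<1/2$. Sobolev's inequality then bounds the supremum of the batch error over the ball by $O(n^{-\nu})$ in $L^2$, which gives Assumption 1.

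### 4.3. Gradients of tunable precision

Our proofs never look inside a batch. They apply whenever a gradient with error $\tau$ costs $\lceil(B_\nu/\tau)^{1/\nu}\rceil$, for instance when it comes from a discretized differential equation. If $1/\nu>2$ and $M\ge S$, Theorem 2 says that the whole optimization costs as much as a polylogarithmic number of gradients at the final precision.

## 5. Conclusions

Growing batches overcome dependence, but in the worst case they multiply its cost by $\sqrt\kappa$. Under long-range dependence, a few large batches interleaved with many small ones reduce this factor to a polylogarithm. Random batch sizes reduce it to a constant.

Several questions remain. The exact power of the logarithm for deterministic algorithms is unknown, and for $\nu\ge1/2$ their loss is only bounded by $\kappa^{o(1)}$. Our methods need the problem parameters, so adaptive versions would be useful. Finally, the constants of the nested method are large, and we have not tested it numerically.

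## 6. Proofs

We begin with two estimates shared by all upper bounds. All iterates are square-integrable, by induction. For a pair $(y,w)$, the vector $v=\nabla f(y)+w$ is a subgradient of $f$ on $\Theta$, so

$$
f(u)\ge f(y)+\langle v,u-y\rangle\quad(u\in\Theta),\qquad\lambda\|y-x_f\|\le\|v\|.\tag{8}
$$

For $r=v+\Lambda(y-x)$ and real numbers $s,c$, we also have

$$
2\Lambda\langle v,y-x\rangle=\|r\|^2-\Lambda^2\|y-x\|^2-\|v\|^2,\qquad(s/2+c)^2-s^2\le\tfrac43c^2.\tag{9}
$$

**Proposition 2.** *Run (4) from $x$ on a subproblem $f$ of curvature $\lambda$. Put*

$$
r_k=\nabla f(y_k)+w_k+\Lambda(y_k-x_k),\qquad\xi_k=\hat g_k-\nabla f(y_k),
$$

*and let $\mathcal G_k$ be generated by everything that precedes the estimation of $\hat g_k$. Suppose that, for all $k$,*

$$
\|r_k\|_{L^2}\le\tfrac\Lambda2\|y_k-x_k\|_{L^2}+\sqrt K\delta,\tag{10}
$$

$$
\|\mathbb E[\xi_k|\mathcal G_k]\|_{L^2}\le\delta,\qquad\|\xi_k\|_{L^2}\le4\sqrt K\delta.\tag{11}
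$$

*Then*

$$
\|y_K-x_f\|_{L^2}\le\Big(\frac2\lambda\mathbb E[f(y_K)-f(x_f)]\Big)^{1/2}\le\frac{\|x-x_f\|_{L^2}}{200}+\frac{2010\,\delta}\lambda.\tag{12}
$$

*Proof of Proposition 2.* Put $a_k=k/(2\Lambda)$ and $A_k=k(k+1)/(4\Lambda)$. Then $A_k=A_{k-1}+a_k$, $a_k^2\le A_k/\Lambda$, and $A_kx_k=A_{k-1}y_{k-1}+a_kz_{k-1}$. Write

$$
v_k=\nabla f(y_k)+w_k,\qquad F_k=f(y_k)-f(x_f),\qquad\tilde z_k=z_{k-1}-a_kv_k,
$$

with the convention $A_0F_0=0$. Applying (8) at $u=y_{k-1}$ and at $u=x_f$ gives

$$
A_kF_k-A_{k-1}F_{k-1}\le A_k\langle v_k,y_k-x_k\rangle+a_k\langle v_k,z_{k-1}-x_f\rangle.
$$

Expand $\|\tilde z_k-x_f\|^2$ and use the identity in (9). The terms in $\|v_k\|^2$ have total coefficient $a_k^2-A_k/\Lambda\le0$, so

$$
2A_kF_k+\|\tilde z_k-x_f\|^2\le2A_{k-1}F_{k-1}+\|z_{k-1}-x_f\|^2+\frac{A_k}\Lambda\big(\|r_k\|^2-\Lambda^2\|y_k-x_k\|^2\big).
$$

Let $\varphi_k^2=\mathbb E[2A_kF_k+\|z_k-x_f\|^2]$, and define $\tilde\varphi_k$ in the same way with $\tilde z_k$. By (9) and (10),

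$$
\tilde\varphi_k^2\le\varphi_{k-1}^2+\tfrac43K\delta^2A_k/\Lambda.
$$

We have $z_k=\tilde z_k-a_k\xi_k$, and $\tilde z_k-x_f$ is $\mathcal G_k$-measurable. Hence (11) gives

$$
\varphi_k^2\le(\tilde\varphi_k+a_k\delta)^2+16K\delta^2A_k/\Lambda.
$$

For non-negative numbers, $\sqrt{(u+s)^2+c^2}\le\sqrt{u^2+c^2}+s$. Using this inductively yields

$$
\varphi_K\le\big(\varphi_0^2+18K^2\delta^2A_K/\Lambda\big)^{1/2}+A_K\delta\le\varphi_0+10A_K\delta,
$$

since $K^2/\Lambda\le4A_K$. The choice of $K$ gives $200\le\sqrt{\lambda A_K}\le201$. Dividing by $\sqrt{\lambda A_K}$ proves the second inequality of (12). The first is strong convexity. □

A single query at tolerance $\delta$ satisfies (11). With our choice of rounds, (12) turns an initial distance $100^{i+1}\varepsilon$ into accuracy $100^i\varepsilon$. Thus every method that satisfies (10) and (11) reaches accuracy $\varepsilon$.

There are $O(\log(2+R/\varepsilon))$ rounds. Moreover, for $p>0$,

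$$
\sum_{\text{rounds}}\delta^{-p}\le\frac{4020^p}{1-100^{-p}}\,(\mu\varepsilon)^{-p}.\tag{13}
$$

It therefore suffices to bound the cost of one round.

**Lemma 1.** *Let $(y,w)=\mathrm{Step}(f,x,\tau)$, let $e$ be the error of its query, and put $v=\nabla f(y)+w$. Then*

$$
\|v+\Lambda_f(y-x)\|\le\tfrac{\Lambda_f}2\|y-x\|+\|e\|,\qquad\|v\|\le2\Lambda_f\|x-x_f\|+2\|e\|.
$$

*Proof of Lemma 1.* By (3), $v+\Lambda_f(y-x)=\nabla f(y)-\nabla f(\mathcal P_\Theta x)-e$. The gradient of $f$ is $(\Lambda_f/2)$-Lipschitz and $\|y-\mathcal P_\Theta x\|\le\|y-x\|$. This gives the first bound. Together with (8) and (9), it implies

$$
0\le2\Lambda_f\langle v,y-x_f\rangle\le\tfrac43\|e\|^2-\|v\|^2+2\Lambda_f\|v\|\,\|x-x_f\|.
$$

Solving this quadratic inequality gives the second bound. □

### 6.1. Proofs for Section 3.1

**The hard objectives.** Throughout the lower bounds, $K\ge1$ is an integer with $41K^2\le\kappa$. Fix $\phi_1\ge\dots\ge\phi_K\ge0$ with sum one, and put $\phi_h=0$ for $h>K$. Let $u_1,\dots,u_{3K}$ be orthonormal, and let $\Pi_m$ project onto the span of the first $m$ of them. Set

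$$
\beta=64\mu\varepsilon\sqrt K,\qquad\gamma=\frac{\beta^2}{40\mu K^2},\qquad v_0=\frac\beta{\sqrt K}u_1,\qquad v_k=\beta\sum_{h=1}^K\phi_hu_{k+h}\quad(1\le k\le2K).
$$

With $p$ ranging over probability vectors, define

$$
L(\theta)=G(\theta)+\frac\mu2\|\theta\|^2,\qquad G(\theta)=\max_p\Big\{\sum_{k=0}^{2K}p_k\big(\langle v_k,\theta\rangle-k\gamma\big)-\frac\gamma2\|p\|^2\Big\}.
$$

We call $\langle v_k,\theta\rangle-k\gamma$ the $k$-th score. The objective has three properties.

*(a) It belongs to our class.* The maximizing $p$ is the projection onto the simplex of the score vector divided by $\gamma$, and $\nabla G=\sum_kp_kv_k$. By Young's convolution inequality, the linear map $p\mapsto\sum_kp_kv_k$ has norm at most $\beta$. So $G$ is convex and $\nabla G$ is Lipschitz with constant $\beta^2/\gamma=40\mu K^2\le C_\nabla-\mu$.

*(b) For $m\le2K$, the vector $\nabla G(\Pi_m\theta)$ is a convex combination of $v_0,\dots,v_m$.* An index whose score is at least $\gamma$ below another score gets zero weight. At $\Pi_m\theta$, every score with $k\ge m$ equals $-k\gamma$, which proves the claim.

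*(c) We have $\|\theta^*\|\le64\varepsilon$ and $\|(\Pi_{3K}-\Pi_K)\theta^*\|\ge4\varepsilon$.* By (b), $\nabla L(0)=v_0$. The unconstrained minimizer thus has norm at most $\|v_0\|/\mu=64\varepsilon$ and lies in $\Theta$.

The point $-\frac\beta{4\mu K}(\sqrt Ku_1+u_2+\dots+u_{3K})$ has inner product $-\beta^2/(4\mu K)$ with every $v_k$. Evaluating $L$ there gives $G(\theta^*)\le L(\theta^*)\le-\beta^2/(8\mu K)$. Consequently, for every $k$,

$$
\langle v_k,\theta^*\rangle\le G(\theta^*)+(k+\tfrac12)\gamma\le-\frac{\beta^2}{16\mu K}.
$$

The mean of $v_{K+1},\dots,v_{2K}$ lies in the range of $\Pi_{3K}-\Pi_K$ and has norm at most $\beta/\sqrt K$. The Cauchy–Schwarz inequality finishes the proof of (c).

**The hiding rule.** This rule keeps a counter $m$, initially zero. Given a point $\theta$ and a batch size $n$, it computes $w=\nabla G(\Pi_m\theta)$ and the least $m'\ge m$ such that

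$$
\|w-\Pi_{m'}w\|\le B_\nu n^{-\nu}/2.
$$

It answers $\mu\theta+\Pi_{m'}w$ and sets the counter to $m'$.

For $1\le m\le K$ and $h\ge1$, property (b) gives $0\le\langle w,u_{m+h}\rangle\le\beta\phi_h$. Hence, for any integer $H\ge0$,

$$
\beta\Big(\sum_{h>H}\phi_h^2\Big)^{1/2}\le\frac{B_\nu n^{-\nu}}2\quad\Longrightarrow\quad m'\le m+H.\tag{14}
$$

This also holds for $m=0$, because then $w=v_0$ and $\sum_h\phi_h^2\ge1/K$.

**Lemma 2.** *Consider an algorithm that reaches accuracy $\varepsilon$. Suppose that, against the hiding rule, the counter is at most $K$ whenever fewer than $N_*$ samples have been used. If $d$ is large enough, there is an instance on which $\mathbb P(N\ge N_*)\ge3/4$.*

*Proof of Lemma 2.* Draw the orthonormal family uniformly at random, and let

$$
\zeta=\min\{\varepsilon,\ B_\nu N_*^{-\nu}/(2C_\nabla)\}.
$$

Say that a query or output $\theta$ *leaks* if $\|(\Pi_{3K}-\Pi_m)\theta\|>\zeta$, where $m$ is the current counter.

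Run the algorithm against the hiding rule. At any time, the event that the counter equals $m$ is determined by the coins and $u_1,\dots,u_m$, and so is the next point on that event. Given these variables, each remaining direction is uniform on the unit sphere of the orthogonal complement. By Markov's inequality, a given point leaks with probability at most $3KR^2/((d-3K)\zeta^2)$. At most $N_*+1$ points matter before the sample count reaches $N_*$. For large $d$, one of them leaks with probability at most $1/8$.

The actual instance follows the hiding rule until a query leaks or brings the sample count to $N_*$ or more. From that query on, it returns exact gradients. Since $\nabla G(\theta)=\nabla G(\Pi_{3K}\theta)$, each earlier error is at most

$$
B_\nu n^{-\nu}/2+C_\nabla\zeta\le B_\nu n^{-\nu}.
$$

Thus Assumption 1 holds surely.

If the run ends with $N<N_*$ and nothing leaks, then (c) gives $\|\hat\theta-\theta^*\|\ge3\varepsilon$. This has probability at most $1/9$. Therefore $\mathbb P(N<N_*)\le1/8+1/9<1/4$ on average over the family, and hence for some family. □

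*Proof of Theorem 1.* The plain method satisfies (10) by Lemma 1, and it satisfies (11). One round makes $O(\sqrt\kappa)$ queries of size $\lceil(B_\nu/\delta)^{1/\nu}\rceil$. The upper bound follows from (13).

For the lower bound, take $K=\lfloor\sqrt{\kappa/41}\rfloor$ and $\phi_1=1$. By (14), each batch raises the counter by at most one. The counter leaves zero only if $B_\nu n^{-\nu}<2\|v_0\|=128\mu\varepsilon$, that is, if $n>128^{-1/\nu}M$. All later batches are at least as large. Lemma 2 therefore applies with $N_*=K\max\{1,128^{-1/\nu}M\}$. □

### 6.2. Proofs for Section 3.2

Put $P_0=1$ and $P_j=T_1\cdots T_j$. In this subsection, $J$ is the least index with $P_J\ge2\sqrt\kappa$.

Every call at level $j$ has curvature $\lambda\ge\mu P_{j-1}^2$. A non-terminal call of $\mathrm{Descend}_j$ has $T_j^2\lambda<2(C_\nabla+\lambda)$. Since $T_j\ge2$, this implies

$$
\Lambda=T_j^2\lambda<4C_\nabla,\qquad\Lambda+\lambda<5C_\nabla.\tag{15}
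$$

Hence all calls of $\mathrm{Descend}_J$ are terminal. It also follows that every call of Descend has curvature at most $5C_\nabla$. In every call of Certify, $\ell\le\lceil\log_2\kappa\rceil=\Gamma/5000$.

**Lemma 3 (Accuracy).** *Let $f$ be a subproblem of curvature $\lambda$ called at level $j$.*

*(a) The loop in $\mathrm{Descend}_j(f,x)$ satisfies (10) and (11), and hence (12), with $\delta=\delta_j$.*

*(b) The pair $(y,w)=\mathrm{Certify}_j(f,x)$ satisfies*

$$
\|\nabla f(y)+w\|_{L^2}\le\frac\lambda5\|x-x_f\|_{L^2}+15\Gamma\delta_j.
$$

*Proof of Lemma 3.* Condition (11) always holds. For terminal calls, (10) follows from Lemma 1. This proves (a) at level $J$, and we proceed by backward induction.

*From (a) to (b) at the same level.* The function $f_i$ has curvature $\lambda_i$. Let $x_i^*$ be its minimizer. We claim that

$$
\|s_{i+1}-x_{i+1}^*\|\le\|s_{i+1}-x_i^*\|,\qquad\|x_{i+1}^*-x_i^*\|\le\tfrac12\|s_{i+1}-x_i^*\|.\tag{16}
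$$

The first inequality follows from $f_{i+1}(x_{i+1}^*)\le f_{i+1}(x_i^*)$ and $f_i(x_i^*)\le f_i(x_{i+1}^*)$. For the second, $\lambda_i(x_i^*-s_{i+1})$ is a subgradient of $f_{i+1}$ on $\Theta$ at $x_i^*$, and (8) applies with curvature $2\lambda_i$.

Put $d_i=\|s_{i+1}-x_i^*\|_{L^2}$ and $\Sigma=\sum_{i<\ell}\lambda_id_i$. By (12) and (16),

$$
\lambda_0d_0\le\frac\lambda{200}\|x-x_f\|_{L^2}+2010\delta_j,\qquad\lambda_id_i\le\frac{\lambda_{i-1}d_{i-1}}{100}+2010\delta_j\quad(i\ge1).
$$

Summing gives

$$
\Sigma\le\frac{100}{99}\Big(\frac\lambda{200}\|x-x_f\|_{L^2}+2010\,\ell\,\delta_j\Big).\tag{17}
$$

Let $v=\nabla f_\ell(y)+w$. Since $\Lambda_{f_\ell}\le4\lambda_\ell$, Lemma 1 and (16) give

$$
\|v\|_{L^2}\le8\lambda_\ell d_{\ell-1}+2\delta_j\le16\Sigma+2\delta_j.
$$

Moreover, by (8) and (16),

$$
\|y-s_{i+1}\|_{L^2}\le\frac{\|v\|_{L^2}}{\lambda_\ell}+\frac12\sum_{h=i}^{\ell-1}d_h+d_i.
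$$

Now $\nabla f(y)+w=v-\sum_{i<\ell}\lambda_i(y-s_{i+1})$, and $\sum_{i\le h}\lambda_i\le2\lambda_h$. Therefore

$$
\|\nabla f(y)+w\|_{L^2}\le2\|v\|_{L^2}+2\Sigma\le34\Sigma+4\delta_j.
$$

Inserting (17) and $\ell\le\Gamma/5000$ proves (b).

*From (b) at level $j+1$ to (a) at level $j$.* Consider a non-terminal call. Its $k$-th proximal problem has curvature $\Lambda'=\Lambda+\lambda\le2\Lambda$. Denote its minimizer by $x'$. The vector bounded in (b) is exactly $r_k$. By (8),

$$
\Lambda'\|x_k-x'\|\le\Lambda'\|x_k-y_k\|+\|r_k\|.
$$

Substituting this into (b) and rearranging gives

$$
\|r_k\|_{L^2}\le\frac{\Lambda'}4\|x_k-y_k\|_{L^2}+\frac{75}4\Gamma\delta_{j+1}\le\frac\Lambda2\|x_k-y_k\|_{L^2}+20\sqrt{T_j}\,\delta_j,
$$

where we used (5). The loop has $K\ge400T_j$ iterations, so (10) holds. □

**Lemma 4 (Number of queries).** *One round makes at most $\Gamma^jP_j$ queries at level $j$, and at most $3000^J\sqrt\kappa$ queries in total.*

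*Proof of Lemma 4.* A call of $\mathrm{Descend}_j$ has $K\le401\sqrt{\Lambda/\lambda}\le401T_j$ iterations. Each iteration leads to at most $\Gamma/5000$ calls of $\mathrm{Descend}_{j+1}$. There are thus at most $\Gamma^{j-1}P_{j-1}$ calls of $\mathrm{Descend}_j$, and no more calls of $\mathrm{Certify}_j$. The former make at most $802T_j$ queries of their own, and the latter make one. This proves the first bound.

For the second, we show by backward induction that a call of $\mathrm{Descend}_j$ makes at most $W_j\sqrt{C_\nabla/\lambda}$ queries, including those of its subcalls, where $W_j=3000^{J-j+1}$.

A terminal call has $\Lambda_f\le12C_\nabla$, so it makes at most $802\sqrt{12C_\nabla/\lambda}\le3000\sqrt{C_\nabla/\lambda}$ queries.

In a non-terminal call, (15) gives $\sqrt{C_\nabla/\Lambda}\ge1/2$. One iteration therefore makes at most

$$
2+W_{j+1}\sum_{i\ge0}\sqrt{\frac{C_\nabla}{2^i\Lambda}}\le(4+3.5W_{j+1})\sqrt{\frac{C_\nabla}\Lambda}
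$$

queries. Multiplying by $401\sqrt{\Lambda/\lambda}$ gives at most $3000W_{j+1}\sqrt{C_\nabla/\lambda}$. □

*Proof of Theorem 2.* Lemma 3 shows that the method reaches accuracy $\varepsilon$. By (5), $\delta_j=\delta\sqrt{P_{j-1}}/\Gamma^{j-1}$. For $p>0$, Lemma 4 shows that the tolerances of one round satisfy

$$
\sum_t\tau_t^{-p}\le\delta^{-p}Z_p,\qquad Z_p=\sum_{j=1}^J\Gamma^{j+(j-1)p}P_jP_{j-1}^{-p/2}.\tag{18}
$$

Rounding a batch size adds at most one sample per query. Hence (13) gives

$$
N\le C_\nu\big(3000^JS+Z_{1/\nu}M\big).\tag{19}
$$

*(i)* Let $a=\frac12(1+\frac1{2\nu})>1$. Choose $c\ge2$, depending only on $\nu$, such that

$$
c(a-1)a^{j-2}\ge j(2+1/\nu)\quad\text{for all }j\ge2.
$$

Take $P_j=\Gamma^{ca^{j-1}}$ for $j\ge1$, so that every $T_j\ge2$. For $j\ge2$ we have $P_jP_{j-1}^{-1/(2\nu)}=P_{j-1}^{-(a-1)}$, so the $j$-th term of $Z_{1/\nu}$ is at most $\Gamma^{-j}$. Thus $Z_{1/\nu}\le\Gamma^{1+c}+1$.

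Also $J\le2+\log\log\kappa/\log a$. Both $3000^J$ and $Z_{1/\nu}$ are therefore at most $(\log\kappa)^{C_\nu}$, and (19) proves the claim.

*(ii)* Here $J\le1+\log(2\sqrt\kappa)/\log T$ and $\log\Gamma=O(\log\log\kappa)$. So $J$, $3000^J$, and $\Gamma^J$ are all $T^{O(1)}$. Since $P_{j-1}<2\sqrt\kappa$ for $j\le J$,

$$
Z_p\le J\,T\,\Gamma^{J(1+p)}\max\big\{1,(2\sqrt\kappa)^{1-p/2}\big\}.
$$

Lemma 4 gives the number of queries. Taking $p=2$ in (13) and (18) gives (6). Taking $p=1/\nu$ and using (19) gives the sample bound. □

*Proof of Proposition 1.* Use the hard objectives with $K=k$ and $\phi_1=1$. By (14), a batch raises the counter by at most one, and it does so only if $B_\nu n^{-\nu}<2\beta=128\mu\varepsilon\sqrt k$. If at most $k$ batches satisfy this inequality, the counter never exceeds $K$. Lemma 2 with $N_*=1+\sum_tn_t$ then gives a contradiction. □

### 6.3. Proofs for Section 3.3

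*Proof of Theorem 3(i).* Here $K$ and $J$ are as in Section 3.3. Since $\tau_0\le\sqrt K\delta$, Lemma 1 gives (10).

Let $e^{(j)}$ be the error of $g^{(j)}$, set to zero when $I_j=0$. The indicator $I_j$ and the time of the corresponding batch are functions of earlier coins. Assumption 1 therefore gives $\mathbb E\|e^{(j)}\|^2\le q_j\tau_j^2$. Summation by parts in (7) yields

$$
\xi_k=\sum_{j=0}^{J-1}\Big(\frac{I_j}{q_j}-\frac{I_{j+1}}{q_{j+1}}\Big)e^{(j)}+\frac{I_J}{q_J}e^{(J)}.
$$

The coin deciding $I_{j+1}$ is tossed after $e^{(j)}$ is fixed. The first $J$ terms are thus martingale differences, with second moments at most $\tau_j^2/q_{j+1}$. Since $1/q_j\le1+4^j\pi_j$ and $\sum_j\pi_j\le1$, these moments sum to at most $\frac{16}3\tau_0^2$. The last term has second moment at most $\tau_J^2/q_J\le2\tau_0^2$. Hence $\|\xi_k\|_{L^2}\le4\sqrt K\delta$.

We have $\mathbb E[I_J|\mathcal G_k]=q_J$, so the conditional Cauchy–Schwarz inequality gives

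$$
\|\mathbb E[\xi_k|\mathcal G_k]\|_{L^2}^2\le q_J^{-1}\mathbb E\|e^{(J)}\|^2\le\delta^2.
$$

This proves (11), and the method reaches accuracy $\varepsilon$.

It remains to count samples. We have $\sum_jq_j\le1+5\sum_jj^24^{-j}=O(1)$ and $K<4^{J+1}$. With $\pi_0=1$, the expected cost of a round is at most a constant times

$$
K+\Big(\frac{B_\nu}\delta\Big)^{1/\nu}\sum_{j=0}^J\frac{2^{(J-j)(2-1/\nu)}}{\pi_j}.
$$

For $j\ge1$, bound $1/\pi_j$ by $5(J+1-j)^2$ if $\nu<1/2$, by $5J$ if $\nu=1/2$, and by $5j^2$ if $\nu>1/2$. As $4^J$ is of order $\sqrt\kappa$, the sum is at most $C_\nu\Phi_\nu(\kappa)$ in each case. We conclude by (13). □

*Proof of Theorem 3(ii).* Let $K=\lfloor\sqrt{\kappa/41}\rfloor$. With $\phi_1=1$, Lemma 2 applies with $N_*=K$, which gives the term $\sqrt\kappa$.

For the other term, take

$$
\phi_h=\frac{h^{-\nu-1/2}}\psi\quad(h\le K),\qquad\psi=\sum_{h=1}^Kh^{-\nu-1/2}.
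$$

An integral comparison gives $\sum_{h>H}\phi_h^2\le(1+\frac1{2\nu})\psi^{-2}(H+1)^{-2\nu}$. Define

$$
n_*=\bigg(\frac{B_\nu\psi}{2\beta\sqrt{1+1/(2\nu)}}\bigg)^{1/\nu}.
$$

By (14), a batch of size $n$ raises the counter by at most $\lfloor n/n_*\rfloor$. Lemma 2 therefore applies with

$$
N_*=Kn_*=c_\nu MK^{1-1/(2\nu)}\psi^{1/\nu}.
$$

In the three cases of (1), we use $\psi\ge K^{1/2-\nu}$, $\psi\ge\log(K+1)$, and $\psi\ge1$, respectively. Each gives $N_*\ge c_\nu M\Phi_\nu(\kappa)$. □

*Proof of Theorem 3(iii).* By (ii), we may assume that $\kappa$ is large. Put

$$
Q=\lfloor\tfrac14\log\kappa\rfloor,\quad m=16\big\lceil Q^{2\nu/(1+2\nu)}\big\rceil,\quad\alpha=2\mu\varepsilon,\quad b=\alpha\sqrt m,\quad\gamma=4^{-Q}\alpha^2/\mu.
$$

For orthonormal $u_0,\dots,u_m$, offsets $c\in[0,\alpha^2/\mu]^m$, and slopes $\alpha_k\in\{0,\alpha\}$, consider $L=G+\frac\mu2\|\cdot\|^2$ with

$$
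G(\theta)=\max_p\Big\{\sum_{k=1}^mp_k\big(\langle bu_k+\alpha_ku_0,\theta\rangle+c_k\big)-\frac\gamma2\|p\|^2\Big\}.
$$

As in Section 6.1, $\nabla L$ is Lipschitz with constant at most $\mu+(b^2+m\alpha^2)/\gamma=\mu(1+2m4^Q)$. This is at most $C_\nabla$ for large $\kappa$.

*The minimizer.* By minimax duality, the unconstrained minimizer is $\theta^*=-\mu^{-1}\sum_kp_k^*(bu_k+\alpha_ku_0)$, where $p^*$ maximizes

$$
D(p)=\langle p,c\rangle-\frac\gamma2\|p\|^2-\frac{\alpha^2}{2\mu}\big(m\|p\|^2+P(p)^2\big),\qquad P(p)=\sum_{k:\,\alpha_k=\alpha}p_k.
$$

The uniform vector shows that $D(p^*)\ge-\alpha^2/\mu-\gamma/(2m)$. Since $\|p^*\|^2\ge1/m$, it follows that $\|\theta^*\|\le2\alpha/\mu=4\varepsilon$. In particular $\theta^*\in\Theta$.

Suppose that at most $m/16$ slopes are zero. Any $p$ with $P(p)\le1/2$ then has $\|p\|^2\ge4/m$, so $D(p)\le-\alpha^2/\mu-2\gamma/m<D(p^*)$. Hence $P(p^*)>1/2$, and

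$$
|\langle u_0,\theta^*\rangle|>\frac\alpha{2\mu}=\varepsilon.\tag{20}
$$

*The answers.* Suppose that the algorithm always uses fewer than

$$
N_*=\min\Big\{Q\Big(\frac{B_\nu}{2b}\Big)^{1/\nu},\ \frac m{16}\Big(\frac{B_\nu}\alpha\Big)^{1/\nu}\Big\}
$$

samples. Fix $u_1,\dots,u_m$, and maintain a cube of admissible offsets, initially $[0,\alpha^2/\mu]^m$. As long as the sample count stays below $N_*$, answer a batch of size $n$ at $\theta$ as follows.

- If $B_\nu n^{-\nu}\ge2b$, answer $\mu\theta$.
- Otherwise, let $k$ maximize $b\langle u_k,\theta\rangle+\bar c_k$, where $\bar c$ is the center of the cube. Keep the top quarter of the $k$-th edge of the cube and the bottom quarter of every other edge. Answer $\mu\theta+bu_k$. If moreover $B_\nu n^{-\nu}<\alpha$, mark the index $k$.

By the definition of $N_*$, the second case occurs fewer than $Q$ times, and fewer than $m/16$ indices are marked.

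*Consistency.* Choose $c$ in the final cube. Set $\alpha_k=0$ for the marked indices and $\alpha_k=\alpha$ for the others. Choose $u_0$ orthogonal to $u_1,\dots,u_m$, to all answered query points, and to the output if there is one. This is possible when $d>m+N_*+1$.

In the first case above, the error is $\|\nabla G(\theta)\|\le2b$. In the second, the $k$-th score exceeds all others by at least half the side of the cube at that time, and hence by at least $\gamma$. So $\nabla G(\theta)=bu_k+\alpha_ku_0$, and the error is $\alpha_k$. In both cases the error is at most $B_\nu n^{-\nu}$.

The answers, followed by exact gradients if needed, therefore form a valid instance. By assumption the algorithm stops on it before reaching $N_*$ samples. Its output is orthogonal to $u_0$, so (20) contradicts accuracy $\varepsilon$. Finally,

$$
N_*\ge c_\nu M\min\{Qm^{-1/(2\nu)},\,m\}\ge c_\nu'M(\log\kappa)^{2\nu/(1+2\nu)}.\qquad\square
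$$

*Proof of Corollary 1.* For the upper bounds, apply the methods to $L+\frac\mu2\|\cdot-\theta_0\|^2$ with $\mu=\eta/R^2$ and $\varepsilon=R$. The regularized minimizer is within distance $R$ of $\theta_0$. By (2), the excess risk for $L$ is at most $\mu\varepsilon^2/2+\mu R^2/2=\eta$.

For the lower bounds, put $\varepsilon=R/64$ and $\mu=2\eta/\varepsilon^2$. An algorithm with excess risk $\eta$ on all convex instances reaches accuracy $\varepsilon$ on the $\mu$-strongly convex ones.

In both reductions, $\kappa$, $M$, and $S$ agree with the stated values up to factors that depend only on $\nu$. □

## References

Allen-Zhu, Z., 2018. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. Advances in Neural Information Processing Systems 31.

Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A., 2021. Stochastic bias-reduced gradient methods. Advances in Neural Information Processing Systems 34.

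Beznosikov, A., Samsonov, S., Sheshukova, M., Gasnikov, A., Naumov, A., Moulines, E., 2023. First order methods with Markovian noise: From acceleration to variational inequalities. arXiv:2305.15938.

Bottou, L., Curtis, F.E., Nocedal, J., 2018. Optimization methods for large-scale machine learning. SIAM Review 60, 223–311.

Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A., 2022. RECAPP: Crafting a more efficient catalyst for convex optimization, in: International Conference on Machine Learning.

Chandak, S., Yadav, A.K., Özgür, A., Bambos, N., 2026. Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis. arXiv:2603.19648.

d'Aspremont, A., 2008. Smooth optimization with approximate gradient. SIAM Journal on Optimization 19, 1171–1183.

Devolder, O., Glineur, F., Nesterov, Y., 2014. First-order methods of smooth convex optimization with inexact oracle. Mathematical Programming 146, 37–75.

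Dorfman, R., Levy, K.Y., 2022. Adapting to mixing time in stochastic optimization with Markovian data, in: International Conference on Machine Learning.

Duchi, J.C., Agarwal, A., Johansson, M., Jordan, M.I., 2012. Ergodic mirror descent. SIAM Journal on Optimization 22, 1549–1578.

Fort, G., Juditsky, A., Liang, J., 2026. Stochastic mirror descent under dependent observations. arXiv:2610.41251.

Friedlander, M.P., Schmidt, M., 2012. Hybrid deterministic-stochastic methods for data fitting. SIAM Journal on Scientific Computing 34, A1380–A1405.

Giles, M.B., 2008. Multilevel Monte Carlo path simulation. Operations Research 56, 607–617.

Godichon-Baggioni, A., Werge, N., Wintenberger, O., 2022. Learning from time-dependent streaming data with online stochastic algorithms. arXiv:2205.12549.

Guzmán, C., Nemirovski, A., 2015. On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity 31, 1–14.

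Hu, Y., Chen, X., He, N., 2021. On the bias-variance-cost tradeoff of stochastic optimization. Advances in Neural Information Processing Systems 34.

Monteiro, R.D.C., Svaiter, B.F., 2013. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM Journal on Optimization 23, 1092–1125.

Nemirovski, A.S., Yudin, D.B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley.

Nesterov, Y., 2018. Lectures on Convex Optimization. Springer.

Rhee, C.H., Glynn, P.W., 2015. Unbiased estimation with square root convergence for SDE models. Operations Research 63, 1026–1043.

Robbins, H., Monro, S., 1951. A stochastic approximation method. The Annals of Mathematical Statistics 22, 400–407.

Schmidt, M., Le Roux, N., Bach, F., 2011. Convergence rates of inexact proximal-gradient methods for convex optimization. Advances in Neural Information Processing Systems 24.

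Simoncini, V., Szyld, D.B., 2003. Theory of inexact Krylov subspace methods and applications to scientific computing. SIAM Journal on Scientific Computing 25, 454–477.

Spielman, D.A., Teng, S.H., 2014. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM Journal on Matrix Analysis and Applications 35, 835–885.

Van Dessel, G., Glineur, F., 2024. Optimal inexactness schedules for tunable oracle-based methods. Optimization Methods and Software 39.

Woodworth, B., Srebro, N., 2016. Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems 29.
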